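\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Using a Key of Constant Length to Foil a Quantum Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Cuff's secrecy game, an eavesdropper intercepts the description of a memoryless source, acts on each symbol in turn, and sees the signals of the system after a delay. With classical lossless communication and a key of zero rate, she predicts almost every symbol at any fixed delay. We show that a quantum message can defeat her with a key whose length does not depend on the blocklength. She receives one copy of the message and has unlimited quantum memory and computing power, but her actions are classical.

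For every finite memoryless source, every bounded payoff and every large delay $d$, a key of $\mathrm{poly}(d)$ bits comes within $O(1/\sqrt d)$ of the payoff that perfect secrecy gives at any smaller communication rate. For lossless schemes this order cannot be improved in general. With a delay of one and a uniform source on $q=2^a$ symbols, sent losslessly, the fraction of symbols that she can guess against the best cipher is $(1+o(1))/\ln q$ as $q\to\infty$. A key of $\mathrm{polylog}(q)$ bits achieves this, and no key of zero rate does better. The cipher turns the disturbance caused by her own actions into new key, without any feedback. It is not explicit, and its guarantees concern the average payoff.
\end{abstract}

\section{Introduction}

Suppose that one part of a system sends another an encrypted plan for a long sequence of operations. An adversary takes a copy. As the plan is carried out she watches each step, and she uses what she has seen to attack the next one. How long must the key be to keep her from anticipating the system?

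Cuff \cite{cuff} posed this question as a zero-sum game and solved it for a delay of one. Schieler and Cuff \cite{sc} extended the theory to noisy and delayed observations. As in Shannon's theory of perfect secrecy \cite{shannon}, the key is used up. Each surprise to the adversary teaches her part of it, so a constant rate of surprises needs a key that grows linearly with the message.

Quantum messages would seem to be of no help here. Data locking \cite{dhlst,fhs} hides a uniform message with a key of constant length, but from an adversary who measures before she learns anything else. Locking can collapse when she stores the message and later sees part of the plaintext \cite{krbm,dfhl}. The robust scheme of \cite{lwl} pays about one key bit for each leaked plaintext bit, and in Cuff's game the whole plaintext leaks. Known-plaintext attacks on quantum ciphers have also been studied through the uncertainty about the key that remains after a measurement \cite{dps04,nair}. The stream cipher analysis in \cite{dps04} limits the size of the adversary's coherent measurements. Key recycling \cite{dps05} needs no such limit, but the receiver must check that the message was undisturbed and report back.

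We find that a key of constant length is nevertheless enough, with no check, no feedback and no limit on the adversary's equipment. To act on a symbol she must measure the message. A well designed message makes any useful measurement destroy information that she will need later. The lost information serves as a longer key, which forces larger losses. An adversary who does well on average therefore sets off a chain reaction that prevents her from doing well.

Section \ref{sec:main} states the results. They cover arbitrary memoryless sources and payoffs when the delay is large, and they give a sharp constant for large uniform alphabets at a delay of one. The converse, in Section \ref{sec:converse}, is an attack by weak measurements that stays just below the threshold of the chain reaction.

Several ingredients are borrowed. That a classical output can certify the loss of conjugate information is the idea of certified deletion \cite{bi}. We analyze the cipher in an entanglement-based picture, as in quantum key distribution \cite{sp}. Extractors made from permutations and Hadamard gates appear in \cite{fhs}, and the comparison of a short superposition with a mixture appears in \cite{bf}. Lemma \ref{lem:avoid} is a covering argument of the kind used for memories with defective cells \cite{kt}.

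\section{Problem Statement}

All alphabets are finite. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Node A observes an i.i.d.\ sequence $X^n$ whose distribution $p_0$ has full support. Node B produces actions $Y^n$, and the adversary, Node C, produces actions $Z^n$. The system earns $\pi(X_i,Y_i,Z_i)\in[0,1]$ at time $i$. A $(k,R,n)$ scheme and the attack on it are specified as follows.

\begin{itemize}
\item \emph{Key.} Nodes A and B share $K$, uniform on $\{0,1\}^k$ and independent of the source.
\item \emph{Encoder.} From $X^n$, $K$ and private randomness, Node A chooses a state of at most $nR$ qubits. Nodes B and C each receive one copy. Node A knows which state it chose, so it can prepare both.
\item \emph{Decoder.} Node B obtains $Y^n$ by a measurement that depends on $K$.
\item \emph{Adversary with delay $d$.} At time $i$, Node C applies any quantum instrument to everything she holds and announces a classical action $Z_i$. She is then told $(X_{i-d+1},Y_{i-d+1})$, if $i\ge d$. She knows the scheme, and her memory and computation are unlimited.
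\item \emph{Robust value.}
\[
\Pi_d=\inf_{\text{Node C}}\ \E\,\frac1n\sum_{i=1}^n\pi(X_i,Y_i,Z_i).
\]
\end{itemize}

A sequence of schemes is \emph{lossless} if $\Prob(Y^n\ne X^n)\to0$. With classical messages and $d=1$ this is the game of \cite{cuff}, where it is shown that the decoder gains nothing by observing the past.

\emph{Note:} Holevo's bound gives $I(X^n;Y^n)\le nR$ for any key length, and the adversary can always repeat a single action. Hence no scheme exceeds the value of perfect secrecy,
\begin{equation}\label{eq:perfect}
\max_{p(y|x):\,I(X;Y)\le R}\ \min_z\ \E\,\pi(X,Y,z).
\end{equation}

\section{Main Results}\label{sec:main}

The first theorem says that a bounded key approaches \eqref{eq:perfect} as the delay grows.

\begin{theorem}\label{thm:delay}
Fix $p_0$, $\pi$ and a channel $p(y|x)$ with $I(X;Y)<R$, and put $\Pi^*=\min_z\E\,\pi(X,Y,z)$. For every sufficiently large $d$ there is a key length $k$, bounded by a polynomial in $d$, such that for all sufficiently large $n$ some $(k,R,n)$ scheme has
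\[
\Pi_d\ \ge\ \Pi^*-\frac{C}{\sqrt d}.
\]
The constant $C$ depends only on $R$. If $Y=X$, the schemes can be taken to be lossless.
\end{theorem}

For the second theorem, the \emph{hit rate} of a scheme is the supremum of $\frac1n\sum_i\Prob(Z_i=X_i)$ over adversaries with delay one.

\begin{theorem}\label{thm:guess}
Let the source be uniform on $q=2^a\ge32$ symbols.
\begin{enumerate}
\item Every lossless sequence of schemes with $k=o(n)$ has hit rate at least $1/\ln q-o(1)$ as $n\to\infty$, whatever its communication rate.
\item For $0<\delta\le1$ there is a key length $k$, bounded by a polynomial in $a$ and $1/\delta$, such that for all sufficiently large $n$ some $(k,a+\delta,n)$ scheme decodes without error and has hit rate at most
\[
\frac1{\ln q}\left(1+O\Big(\frac{\ln\ln q}{\ln q}\Big)\right).
\]
\end{enumerate}
\end{theorem}

The limits on both results come from one attack. For a channel $W(z|x)$ put
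\[
\Delta(W)=\max_{x,x'}D\big(W(\cdot|x)\,\|\,W(\cdot|x')\big)\quad\text{(in nats)}.
\]

\begin{theorem}\label{thm:converse}
Fix $d$ and a channel $W$ with $\Delta(W)<1/d$. Every lossless sequence of schemes with $k=o(n)$, of any communication rate, satisfies
\[
\limsup_{n\to\infty}\Pi_d\ \le\ \sum_{x,z}p_0(x)W(z|x)\,\pi(x,x,z).
\]
\end{theorem}

\section{Converse}\label{sec:converse}

Entropies in this section are in nats. The adversary guesses the current symbol, passes the guess through $W$, and measures only the result. We first bound the damage that this does.

\begin{lemma}\label{lem:weak}
Let $V$ be classical, let $X$ be a function of $V$, and let $E$ be a quantum system. Let the measurement $\{\Lambda_x\}$ on $E$ give a guess $\hat X$ with $\Prob(\hat X\neq X)=e$. Apply instead the instrument with Kraus operators $\sqrt{M_z}$, where $M_z=\sum_xW(z|x)\Lambda_x$. If $Z$ is its outcome and $\tilde E$ is the system that remains, then
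\[
H(V|\tilde E,Z)\le H(V|E)+e\,\Delta(W).
\]
\end{lemma}

\begin{IEEEproof}
For any state $\sigma$, the operators $\sqrt{M_z}\,\sigma\sqrt{M_z}$ and $\sqrt\sigma M_z\sqrt\sigma$ have the same spectrum, and the latter sum to $\sigma$. Applying this to the state of $E$ given $V$, concavity of entropy gives $H(\tilde E|Z,V)\le H(E|V)$, as in \cite{lindblad}.

Next let $\rho$ be the average state of $E$, and consider the state
\[
\sum_{x,z}W(z|x)\,\proj{x,z}\otimes\sqrt\rho\,\Lambda_x\sqrt\rho
\]
of systems $\hat X,Z,F$. The same fact about spectra and data processing give
$H(E)-H(\tilde E|Z)=I(Z;F)\le I(Z;\hat X)$. Therefore
\begin{align*}
I(V;\tilde E,Z)&=I(V;Z)+H(\tilde E|Z)-H(\tilde E|Z,V)\\
&\ge I(V;E)+I(X;Z)-I(\hat X;Z).
\end{align*}
The pair $(X,Z)$ has the same law as if $\hat X$ had been measured and sent through $W$. In that experiment
\[
I(\hat X;Z)-I(X;Z)=I(\hat X;Z|X)\le\E\,D\big(W(\cdot|\hat X)\,\|\,W(\cdot|X)\big)\le e\,\Delta(W).
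\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
The adversary ignores the disclosed $Y$'s. Let $E_i$ be all that she holds just before acting at time $i$. She applies Lemma \ref{lem:weak} with the best measurement for guessing $X_i$ from $E_i$. Call its error probability $e_i$. The conditional min-entropy is $-\ln(1-e_i)$ \cite{krs}, and it is at most the conditional entropy \cite{tcr}. Thus $e_i\le H(X_i|E_i)$.

Let $E_i'$ be what she holds after acting, so that $E_{i+1}=(E_i',X_{i-d+1})$. Symbols with nonpositive index are constants. Continue the disclosures, without measurements, up to time $n+d-1$. Put $h_i=H(X_{i-d+1}|E_i')$.

Node B decodes from $K$ and a copy of $E_1$, so Fano's inequality gives $H(X^n|E_1)=o(n)$. Her action at time $i$ raises the conditional entropy of $X^n$ by at most $e_i\Delta(W)$. The next disclosure lowers it by $h_i$, and at the end it is zero. Hence
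\[
\sum_ih_i\le o(n)+\Delta(W)\sum_ie_i .
\]
For $j\ge i$, the system $E_j'$ is obtained by processing $E_i$ and $X_{i-d+1}^{j-d}$. By the chain rule and data processing,
\begin{equation}\label{eq:chain}
e_i\le H(X_{i-d+1}^i|E_i)=\sum_{j=i}^{i+d-1}H(X_{j-d+1}|E_i,X_{i-d+1}^{j-d})\le\sum_{j=i}^{i+d-1}h_j .
\end{equation}
Summing over $i$ gives $(1-d\Delta(W))\sum_ie_i=o(n)$. The law of $(X_i,Z_i)$ is within $e_i$ of $p_0W$ in total variation, and $Y^n=X^n$ with probability tending to one. The theorem follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:guess}, part 1]
Take $\pi=\mathbf 1\{x\ne z\}$, $s=1/\ln q<1/3$ and $W(z|x)=s\mathbf 1\{z=x\}+(1-s)/q$. Then
$\Delta(W)=s\ln\big(1+sq/(1-s)\big)<s\ln q=1$, and $W(x|x)\ge s$.
\end{IEEEproof}

\section{Achievability}\label{sec:ach}

\subsection{A betting game}

Let $M_1,\dots,M_n$ be independent uniform \emph{packets} in $\mathcal A=\mathbb F_2^a$, and let $q=2^a$. The Hadamard basis of a packet register consists of the vectors $q^{-1/2}\sum_m(-1)^{y\cdot m}\ket m$, labelled by $y\in\mathcal A$.

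A \emph{cipher} is a family of unitaries $U_K$ on $n$ packet registers and some ancilla qubits. The message is $U_K^\dagger\ket{M^n}\ket F$, where $F$ is a uniform string chosen privately by the encoder. The decoder applies $U_K$ and reads $M^n$ without error.

Let $b\ge16$ be a power of two. A \emph{$b$-bet} is a function $w:\mathcal A\to[0,b]$ with
\begin{equation}\label{eq:bet}
\frac1q\sum_me^{w(m)}\le1+b^{-5}.
\end{equation}
In round $t$ the adversary, who holds the message, announces a bet $w_t$. She then learns $M_t$ and scores $s_t=w_t(M_t)$. If she knew the packets she could score as much as $b$ in each round. The next theorem holds her to about one.

\begin{theorem}\label{thm:bet}
Let $\mathcal W$ be a finite family of $b$-bets and let $0<\varepsilon<1$. For every sufficiently large power of two $n$, there is a cipher with $O(b^{20}/\varepsilon)$ key bits such that every adversary betting from $\mathcal W$ has
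\[
\Prob\left(\frac1n\sum_{t=1}^ns_t\ge1+\frac9b\right)\le\varepsilon .
\]
It uses at most $cn$ ancillas, with $c$ polynomial in $a$, $b$ and $\log|\mathcal W|$. Each $U_K$ is block diagonal in the Hadamard basis of the packet registers.
\end{theorem}

The cipher is made of traps. A trap attaches $b^2-1$ decoys to one packet, and its location and decoys are stored in superposition. At a cost of about $b^{-2}$ nats of key, it forces the adversary to score on a decoy at least $b^{-2}$ times as much as on the true packet. Each nat scored on a decoy amounts to measuring one nat of the trap's register, and so yields one nat of new key in the conjugate basis. Avoiding the traps would reveal their locations and yield still more. The key therefore multiplies when her average score exceeds one.

\subsection{Three lemmas}

The first two lemmas make up a trap. Put $\mathcal U=\mathbb F_2^{2\log b}$, a set of size $b^2$.

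\begin{lemma}\label{lem:decoy}
Let $G:\mathcal U\to\mathcal A$ be linear and let $c\in\mathcal U$. Suppose that the state of a packet register is supported on Hadamard vectors $y$ with $G^{\mathsf T}y\ne c$. Let $M$ be the outcome of measuring it in the computational basis. Then, for every $w\ge0$,
\[
\E\max_{u\neq0}w(M+Gu)\ \ge\ b^{-2}\,\E\,w(M).
\]
\end{lemma}

\begin{IEEEproof}
We may assume that the state is pure, with amplitudes $\psi(m)$. We may also assume that $G$ is injective, since otherwise the maximum includes $w(M)$. The projector onto $\{G^{\mathsf T}y=c\}$ annihilates the state, which means that
$\sum_u(-1)^{c\cdot u}\psi(m+Gu)=0$ for all $m$. By Cauchy--Schwarz,
\[
|\psi(m)|^2\le(b^2-1)\sum_{u\ne0}|\psi(m+Gu)|^2 .
\]
Condition on the coset of $G\mathcal U$ that contains $M$, and let $m$ maximize $w$ on it. The inequality says that $M\ne m$ with probability at least $b^{-2}$. In that case the maximum in the lemma equals $w(m)$, while always $w(M)\le w(m)$.
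\end{IEEEproof}

\begin{lemma}\label{lem:avoid}
If $L>2P\ln b\cdot e^{P/(b^2-1)}$, there are words $c_1,\dots,c_L\in\mathcal U^P$ such that every $f\in\mathcal U^P$ differs from some $c_\tau$ in every coordinate.
\end{lemma}

\begin{IEEEproof}
A uniform word differs from $f$ everywhere with probability $(1-b^{-2})^P\ge e^{-P/(b^2-1)}$. For $L$ independent words, the expected number of $f$ for which none does is at most $b^{2P}\exp(-Le^{-P/(b^2-1)})<1$.
\end{IEEEproof}

We take the least such $L$ and write $T(f)$ for the first suitable index $\tau$, as a binary string.

The third lemma is used to extract keys. The \emph{density} of a set of bit strings is its probability under the uniform distribution. The \emph{prefix} of a string means all but its last $\kappa$ bits.

\begin{lemma}\label{lem:perm}
Let $3\le\kappa\le r$, and let $\Sigma$ be a set of at most $2^\kappa$ seeds. There are permutations $\phi_\sigma$ of $\{0,1\}^r$, for $\sigma\in\Sigma$, with the following property. Every set $\mathcal R$ of density at most $2^{-5\kappa}$ has subsets $\mathcal R_\sigma$ such that
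\begin{enumerate}
\item each point of $\mathcal R$ is missing from $\mathcal R_\sigma$ for at most five seeds;
\item for each $\sigma$, at most five points of $\phi_\sigma(\mathcal R_\sigma)$ have any given prefix.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $Q=2^\kappa$ and $N=2^r$, and choose the permutations independently and uniformly. A \emph{cell} is a pair consisting of a seed and a prefix, so there are at most $N$ cells. For every $\sigma$, join the point $x$ to the cell given by $\sigma$ and the prefix of $\phi_\sigma(x)$.

Fix a nonempty set of at most $NQ^{-5}$ points and a set of at most $Q$ times as many cells. Let $v\le2NQ^{-4}$ be their total size. The probability that they span at least $3v$ edges is at most
\[
\binom{Qv}{3v}\Big(\frac{vQ}{N}\Big)^{3v}\le\Big(\frac{vQ^2}N\Big)^{3v}.
\]
There are at most $(2eN/v)^v$ such pairs of sets. The union bound is at most $\sum_{v\ge1}(8e/Q^2)^v<1$, so we can fix permutations for which no pair spans that many edges.

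Every nonempty subgraph on points of $\mathcal R$ and cells now has a vertex of degree at most five. Indeed, it either has an isolated cell or has average degree below six. Delete such vertices one at a time, and assign to each the edges deleted with it. Let $\mathcal R_\sigma$ consist of the points whose edge for seed $\sigma$ was assigned to its cell.
\end{IEEEproof}

\subsection{The cipher}

\emph{Levels and windows.} Put $\eta=1/b$. Let $H$ be the least power of two above $C_0b^{17}/\varepsilon$, where $C_0$ is a large absolute constant. For a level $j=b\nu+i$ with $0\le i<b$, define
\[
N_j=\frac{n}{64\,b^4\,2^{\lfloor\nu/4\rfloor}},\qquad
P_j=(b+i)\,2^{\nu-\lfloor\nu/4\rfloor}H,\qquad
g_j=\frac{P_j}{b^2}.
\]
The ratio $\rho_j=P_j/N_j$ grows by a factor of at most $1+\eta$ per level and doubles every $b$ levels. The last level $J$ is the first one with
\begin{equation}\label{eq:last}
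\rho_J\ge4b^2\ln(q|\mathcal W|).
\end{equation}
As $n\to\infty$ with the other parameters fixed, $2^\nu=O(n)$ on all levels. So $J=O(\log n)$ and $N_j=\Omega(n^{3/4})$.

The \emph{windows} of level $j$ are the consecutive intervals of $N_j$ rounds. For $j<J$, the \emph{children} of a window are the one or two windows of level $j+1$ that it contains.

\emph{Traps.} A window $I$ of level $j$ has $P_j$ traps. Cut $I$ into $\min\{2^{\nu-\lfloor\nu/4\rfloor}H,N_j\}$ equal pieces and assign equally many traps to each piece. Trap $i$ is described by a location $\ell_i$ in its piece and a linear map $G_i:\mathcal U\to\mathcal A$. These descriptions label the computational basis of an ancilla register $S_I$. If $S_I$ is uniform, all locations and maps are independent, and each round of $I$ receives $\rho_j$ traps on average.

\emph{Keys.} The window also has a key register of $k_j=\lceil(1+\eta)g_j/\ln2\rceil$ bits. The first $\lceil\log P_j\rceil$ bits form a seed $\sigma_I$, and the others form a phase key $\alpha_I$. On level zero these are disjoint parts of $K$, so $K$ has $64b^4k_0=O(b^{20}/\varepsilon)$ bits. The children of a level-$j$ window need $\kappa_j=k_{j+1}N_j/N_{j+1}$ bits in total. Since $P_j\ge bH$, a large $C_0$ ensures that $\alpha_I$ is at least as long as the string $T$ of Lemma \ref{lem:avoid} for $P=P_j$, and that
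\begin{equation}\label{eq:kappa}
3+\lceil\log P_j\rceil\ \le\ \kappa_j\ \le\ (1+3\eta)g_j/\ln2 .
\end{equation}
We pad $T$ with zeros to the length of $\alpha_I$.

\emph{Reservoirs.} Each level $j<J$ has a reservoir, which initially consists of $\kappa_j$ ancillas. When a window $I$ of that level ends, $S_I$ joins the reservoir. This adds more than $\kappa_j$ qubits.

\emph{The circuit $U_K$.} Take the windows in order of their first round, and break ties by increasing level. For a window $I$ of level $j$, apply two gates.
\begin{enumerate}
\item \emph{Extraction}, if $j<J$. Controlled on $\sigma_I$, permute the computational basis of the level-$j$ reservoir by $\phi_{\sigma_I}$, from Lemma \ref{lem:perm} with $\kappa=\kappa_j$. Remove the last $\kappa_j$ qubits and apply Hadamard gates to them. They become the key registers of the children.
\item \emph{Phase.} Use the computational basis for $\alpha_I$ and $S_I$, and the Hadamard basis $(y_t)_{t\in I}$ for the packets of $I$. Multiply by
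\[
(-1)^{\alpha_I\cdot T(f)},\qquad f=\big(G_i^{\mathsf T}y_{\ell_i}\big)_{i=1}^{P_j}.
\]
\end{enumerate}

The circuit is real, and it is block diagonal in the Hadamard basis of the packets. Level $j$ uses at most
\[
n\rho_j\big(2a\log b+\log\max\{1,2b/\rho_j\}\big)+P_j
\]
ancillas. The $\rho_j$ double every $b$ levels, and $\rho_J$ is at most twice the bound in \eqref{eq:last}. The sum over levels is thus at most $cn$, as claimed.

\subsection{Proof of Theorem \ref{thm:bet}}

\emph{Step 1: An equivalent experiment.} Give the adversary one half of a maximally entangled state, and let a referee hold the other half. The referee applies $U_K$ to his half and measures the packets. Since $U_K$ is real, the outcome $M^n$ is uniform and the adversary is left with the correct message, averaged over $F$.

The referee's operations commute with hers. Gates of windows that begin after round $t$ do not touch packet $t$, and key registers are used only as controls. The referee may therefore work online. In round $t$ he applies the gates of the windows that begin at $t$, measuring each key register as soon as it is created. He then receives $w_t$, measures packet $t$ and announces $M_t$. From now on all named registers are the referee's. The \emph{record} consists of the keys, bets and packets produced so far.

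\emph{Step 2: Lists and tests.} Let $I$ be a finished window of level $j$, and let $\bar s$ be the average score in it. For a value of $S_I$, put
\[
\tilde s_i=\max_{u\ne0}w_{\ell_i}(M_{\ell_i}+G_iu).
\]
The record determines the list
\[
\mathcal L_I=\Big\{S_I:\ \sum_{i=1}^{P_j}\big(\tilde s_i-b^{-2}s_{\ell_i}\big)\ge-\eta g_j\Big\}.
\]
We claim that
\begin{equation}\label{eq:density}
\text{density of }\mathcal L_I\ \le\ \exp\big(-g_j[(1-\eta)\bar s-2\eta]\big).
\end{equation}
Fix the record and take $S_I$ uniform. For each $u\neq0$ the vector $G_iu$ is uniform, so \eqref{eq:bet} gives $\E[e^{\tilde s_i}|\ell_i]\le1+b^{-3}$. Also $e^{-x}\le1-(1-\eta)x$ for $0\le x\le\eta$. Hence
\[
\E\exp\big(\tilde s_i-b^{-2}s_{\ell_i}\big)\le\exp\big(b^{-3}-(1-\eta)b^{-2}\,\E s_{\ell_i}\big).
\]
The traps are independent and $\sum_i\E s_{\ell_i}=P_j\bar s$. Markov's inequality gives \eqref{eq:density}.

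We next define, from the record, which windows are \emph{armed}, along with a list $\mathcal R$ of basis strings for each reservoir.
\begin{itemize}
\item Windows of level zero are armed. Each reservoir list starts as the set of all strings.
\item A window of level $j<J$ is \emph{fertile} if it is armed and, just before its extraction, the level-$j$ list has density at most $2^{-5\kappa_j}$. The children of a window are armed exactly when it is fertile.
\item At an extraction, $\mathcal R$ is replaced by the set of prefixes of $\phi_{\sigma_I}(\mathcal R)$. Its density grows by a factor of at most $2^{\kappa_j}$.
\item When $S_I$ joins the reservoir, $\mathcal R$ is replaced by $\mathcal R\times\mathcal L_I$ if $I$ is armed. Otherwise all values of $S_I$ are allowed.
\end{itemize}

For the analysis only, insert the following projections, controlled on the record.
\begin{itemize}
\item \emph{Seed test.} Just before the extraction of a fertile window $I$, project the reservoir onto the set $\mathcal R_{\sigma_I}$ of Lemma \ref{lem:perm}.
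\item \emph{Trap test.} Just after the last packet of an armed window $I$ is measured, project $S_I$ onto $\mathcal L_I$. If $I$ has level $J$ and $\bar s\ge1$, use the zero projector instead.
\end{itemize}
By induction, as long as all tests pass, each reservoir is supported on its list.

\emph{Step 3: The tests rarely fail.} We bound the probability that a given test of a window $I$ of level $j$ is the first to fail.

First we show that the key of $I$ may be treated as fresh and uniform, at the cost of a factor of five. On level zero it is so already. Otherwise, consider the extraction of the parent of $I$, on the branch where the parent is fertile and all tests so far have passed, including its seed test. After the permutation, for each record, a purification of the state has the form
\[
\sum_{p,x}\ket p\ket x\ket{\psi_{p,x}},
\]
with at most five suffixes $x$ for each prefix $p$. Put $\kappa=\kappa_{j-1}$. If the Hadamard measurement of $x$ has outcome $\beta$, the unnormalized state of everything outside this reservoir is
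\[
2^{-\kappa}\sum_p\Big(\sum_x(-1)^{\beta\cdot x}\ket{\psi_{p,x}}\Big)\Big(\sum_x(-1)^{\beta\cdot x}\ket{\psi_{p,x}}\Big)^{\!\dagger}
\ \le\ 5\cdot2^{-\kappa}\sum_{p,x}\proj{\psi_{p,x}} .
\]
The right side is five times the state obtained by discarding the reservoir and drawing $\beta$ uniformly. This reservoir is not touched again until both tests of $I$ are over. The operations in between are completely positive and preserve the inequality, which proves the claim.

Now take the key of $I$ to be fresh. Its seed is independent of the level-$j$ reservoir and its list. By the first property in Lemma \ref{lem:perm}, the seed test is the first to fail with probability at most $5/P_j$.

For the trap test, regard the intervening tests as measurements whose outcomes are ignored. This can only increase the probability in question. The register $S_I$ starts maximally mixed, and every operation up to and including its test commutes with measuring it in the computational basis. We may thus measure it at the start of $I$. On the branch under consideration, its unnormalized distribution is dominated by the uniform one.

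The phase key is used in a single gate, and no test depends on it. Averaging over $\alpha_I$ turns that gate into a measurement of $T(f)$. Condition on $S_I$ and on the outcome $\tau$. For every trap $i$, packet $\ell_i$ is now supported on Hadamard vectors with $G_i^{\mathsf T}y\neq c_{\tau,i}$. This remains true until that packet is measured, because the other phase gates are diagonal in its Hadamard basis and nothing else acts on it.

Let $m_t$ be the number of traps of $I$ located at $t$, and put
\[
\xi_t=\sum_{i:\,\ell_i=t}\big(\tilde s_i-b^{-2}s_t\big).
\]
By Lemma \ref{lem:decoy}, $\xi_t$ has nonnegative mean given $w_t$ and all earlier outcomes. Also $|\xi_t|\le bm_t$. Subtracting the conditional means and applying Chebyshev's inequality gives
\[
\Prob\Big(\sum_{t\in I}\xi_t<-\eta g_j\ \Big|\ S_I,\tau\Big)\le\frac{b^2\sum_tm_t^2}{(\eta g_j)^2}=\frac{b^8\sum_tm_t^2}{P_j^2}.
\]
For uniform $S_I$ we have $\E\sum_tm_t^2\le P_j+P_j^2/N_j$. So $S_I\notin\mathcal L_I$ with probability at most $b^8(1/P_j+1/N_j)$.

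On level $J$ the test also fails when $\bar s\ge1$ and $S_I\in\mathcal L_I$. By \eqref{eq:last}, the bets and packets in $I$ take at most $(q|\mathcal W|)^{N_J}\le e^{g_J/4}$ values. By \eqref{eq:density}, each list with $\bar s\ge1$ has density at most $e^{-g_J/2}$. The union of these lists is a fixed set, and $S_I$ lies in it with probability at most $e^{-g_J/4}$.

To combine the bounds, implement all measurements by isometries that store their outcomes. Let $\Psi$ be the final vector without tests, and let $\tilde\Psi$ be the final vector with all projections inserted. Expanding according to the first test that fails shows that $\|\Psi-\tilde\Psi\|$ is at most the sum of the square roots of the probabilities just bounded.

Level $j$ has at most $64b^42^{\nu/4}$ windows, and $P_j\ge2^{3\nu/4}bH$. The terms in $1/P_j$ therefore contribute $O(b^9/\sqrt{bH})$. There are $O(n^{1/4}\log n)$ windows in all, while $N_j$ and $g_J$ are $\Omega(n^{3/4})$. The other terms thus contribute $o(1)$. For large $C_0$ and $n$,
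\begin{equation}\label{eq:close}
\|\Psi-\tilde\Psi\|^2\le\varepsilon .
\end{equation}

\emph{Step 4: A high score makes a test fail.} Put $\theta=1+8\eta$. For a set $E$ of rounds, define its excess as $\Phi(E)=\sum_{t\in E}(s_t-\theta)$. Consider a record with average score at least $1+9\eta$. Then $E_0=\{1,\dots,n\}$ has $\Phi(E_0)\ge\eta n$. We construct final segments $E_j$ of the rounds, made of armed windows of level $j$, such that
\begin{equation}\label{eq:excess}
\Phi(E_{j+1})\ge\Phi(E_j)-7b^2N_j .
\end{equation}

Among the final segments of $E_j$ made of level-$j$ windows, let $E'$ have the largest excess. For every $x$, the first $x$ windows of $E'$ have nonnegative excess, since removing them would otherwise increase $\Phi$. These windows are armed and their average score is at least $\theta$. By \eqref{eq:kappa} and \eqref{eq:density}, after they end, the negative natural logarithm of the density of the level-$j$ list is at least
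\[
xg_j\big[(1-\eta)\theta-2\eta-(1+3\eta)\big]\ \ge\ xg_j\eta .
\]
For $x\ge7b$ this is at least $7g_j\ge5\kappa_j\ln2$. So every window of $E'$ after the first $7b$ is fertile. Let $E_{j+1}$ be the union of those windows. It consists of armed windows of level $j+1$, and \eqref{eq:excess} holds because scores are at most $b$.

Finally, $\sum_jN_j\le8bN_0$, so the total loss in \eqref{eq:excess} is at most $56b^3N_0<\eta n$. Hence $\Phi(E_J)>0$, and some armed window of level $J$ has $\bar s>1$. Its trap test is the zero projector, so $\tilde\Psi$ has no component on this record. By \eqref{eq:close}, all such records together have probability at most $\varepsilon$ under $\Psi$. This proves Theorem \ref{thm:bet}. \hfill$\blacksquare$

\subsection{From bets to payoffs}

We first remove the overhead in communication and allow several values of $b$ at once.

\begin{lemma}\label{lem:compose}
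Let $\mathcal B$ be a finite set of powers of two, each at least $16$. For $b\in\mathcal B$ let $\mathcal W_b$ be a finite family of $b$-bets, and let $0<\delta\le1$. For all sufficiently large $n$ there is a cipher on at most $(a+\delta)n$ qubits such that, for each $b\in\mathcal B$, every adversary betting from $\mathcal W_b$ has expected average score at most $1+11/b$. Its key length is independent of $n$ and polynomial in $a$, $1/\delta$, $\max\mathcal B$ and $\max_b\log|\mathcal W_b|$.
\end{lemma}

\begin{IEEEproof}
On a segment of $n_0$ packets, where $n_0$ is a large power of two, apply the cipher of Theorem \ref{thm:bet} for each $b$. Use $\varepsilon=b^{-2}$, independent keys and separate ancillas. These unitaries commute, since they are block diagonal in the same basis of the packets. Any one of them can thus be regarded as applied first, and an adversary could apply the others herself. For each $b$, the expected average score is therefore at most $1+10/b$. Let $cn_0$ bound the total number of ancillas.

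Put $B=\lceil\max\{c/\delta,(\max\mathcal B)^2\}\rceil$, and choose $n_0$ with $B\le n/n_0<2B$. Encrypt the complete segments with independent keys, from last to first, \emph{using the same ancilla register each time}. The decoder undoes these unitaries in reverse order. The remaining packets, fewer than $n/B$, are sent in the clear. They add at most $1/b$ to the average score.

Fix a segment. The later packets are not disclosed while it is played. Averaged over those packets and $F$, the ancilla register and the encrypted later segments are jointly maximally mixed just before this segment is encrypted. An adversary can generate the earlier segments, their keys, their encryption and their play by herself. Her attack on this segment is thus an attack on a single segment, and the bound above applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:guess}, part 2]
It suffices to treat large $q$. Let $b$ be the least power of two above $\ln q$. To the guess $z$ associate the function
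\[
w(m)=(\ln q-5\ln b)\,\mathbf 1\{m=z\},
\]
which is a $b$-bet. By Lemma \ref{lem:compose}, the hit rate is at most $(1+11/b)/(\ln q-5\ln b)$.
\end{IEEEproof}

General payoffs need a weaker normalization than \eqref{eq:bet}. Write $\log^*$ for the iterated logarithm.

\begin{lemma}\label{lem:slice}
Let $\mathcal V$ be a finite family of functions $v:\mathcal A\to[0,v_{\max}]$ with $\frac1q\sum_me^{v(m)}\le2$, and let $0<\delta\le1$. For all sufficiently large $n$ there is a cipher on at most $(a+\delta)n$ qubits such that every adversary who announces $v_t\in\mathcal V$ before learning $M_t$ has
\[
\E\,\frac1n\sum_t\sqrt{v_t(M_t)}\le9,\qquad
\E\,\frac1n\sum_tv_t(M_t)=O(1+\log^*v_{\max}).
\]
Its key length is independent of $n$ and polynomial in $a$, $1/\delta$, $v_{\max}$ and $\log|\mathcal V|$.
\end{lemma}

\begin{IEEEproof}
Let $\bar b$ be the least power of two that is at least $\max\{64,v_{\max}\}$. Put $b_0=64$ and $b_i=\min\{2^{b_{i-1}/8},\bar b\}$. The sequence reaches $\bar b$ in $O(1+\log^*v_{\max})$ steps, and we stop there. The slice
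\[
v^{(i)}=\min\{(v-b_{i-1})^+,\ b_i-b_{i-1}\}
\]
is a $b_i$-bet, because the average of $e^{v^{(i)}}$ is at most $1+2e^{-b_{i-1}}\le1+b_i^{-5}$. Lemma \ref{lem:compose} holds the expected average score of every slice below two. Both claims follow from
\[
v\le64+\sum_iv^{(i)},\qquad \sqrt v\le8+\sum_i\frac{v^{(i)}}{2\sqrt{b_{i-1}}}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:delay}]
Choose $R'$ with $\max\{I(X;Y),R/2\}<R'<R$. Put $a=\lfloor dR'\rfloor$ and $\lambda=\min\{1/2,R/16\}$. Each block of $d$ source symbols will be represented by one packet. A final incomplete block is sent in the clear and is negligible.

Draw codewords $y^d(m)$, $m\in\mathcal A$, independently from $p_Y^{\otimes d}$. For uniform $M$, let $\tilde X^d$ be the output of the memoryless channel $p(x|y)$ with input $y^d(M)$. For $z^d\in\mathcal Z^d$ define
\begin{equation}\label{eq:v}
f_{z^d}(m)=\frac1d\sum_{i=1}^d\E\big[\pi(\tilde X_i,y_i(m),z_i)\,\big|\,M=m\big],\qquad
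v_{z^d}=\lambda d\,\big((\Pi^*-f_{z^d})^+\big)^2 .
\end{equation}
Over the random codeword, $f_{z^d}(m)$ is an average of independent variables in $[0,1]$, with mean at least $\Pi^*$. Hoeffding's inequality gives $\Prob(v_{z^d}(m)>\lambda x)\le e^{-2x}$, so $\E e^{v_{z^d}(m)}\le4/3$. These exponentials are independent over $m$ and bounded by $e^{\lambda d}$. By Hoeffding's inequality again, their average exceeds two with probability doubly exponentially small in $d$. A union bound covers all $z^d$.

The soft covering lemma \cite{synthesis} states that, at a codebook rate above $I(X;Y)$, the expected total variation distance between the law of $\tilde X^d$ and $p_0^{\otimes d}$ is exponentially small in $d$. For large $d$ we can thus fix a codebook for which this distance $\delta_d$ is exponentially small and every $v_{z^d}$ satisfies the hypothesis of Lemma \ref{lem:slice}.

Couple $(M,\tilde X^d)$ with a true source block $X^d$ so that $\Prob(X^d\ne\tilde X^d)=\delta_d$. For each block, Node A samples $M$ from its conditional law given $X^d$. The resulting packets are independent and exactly uniform. Node A encrypts them by Lemma \ref{lem:slice} with $\delta=1$, and Node B plays $y^d(M)$. The key length is polynomial in $d$, and the rate is at most $R$ for large $d$ and $n$.

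With delay $d$, all of the adversary's actions in a block are taken before anything from that block is disclosed. The disclosures from earlier blocks can be simulated from their packets. Her actions $Z^d$ therefore define a legal choice $v_{Z^d}$ in Lemma \ref{lem:slice}. The expected payoff in a block is at least
\[
\E f_{Z^d}(M)-\delta_d\ \ge\ \Pi^*-\frac{\E\sqrt{v_{Z^d}(M)}}{\sqrt{\lambda d}}-\delta_d .
\]
Averaging over blocks proves the bound with $C=10/\sqrt\lambda$.

For a lossless scheme we choose the codebook differently. Let $\gamma=(R'-H(X))/3$, and let $\mathcal T$ be the set of blocks with $p(x^d)\ge2^{-d(H(X)+\gamma)}$, where $p=p_0^{\otimes d}$. Its complement has exponentially small probability. Assign every packet to a block in $\mathcal T$, giving at most $\lceil2^ap(x^d)/p(\mathcal T)\rceil$ packets to the block $x^d$. For large $d$, the law $\tilde p$ of a uniform codeword satisfies
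\[
\tilde p\le\big(1/p(\mathcal T)+2^{-d\gamma}\big)\,p .
\]
So $p=(1-\delta_d)\tilde p+\delta_dp'$ for some distribution $p'$ and an exponentially small $\delta_d>0$.

We may therefore generate each block from a uniform packet and an independent flag of probability $\delta_d$. An unflagged block is the codeword of its packet, and a flagged block is an independent sample from $p'$. Node A samples the packet and flag given the source block. It encrypts the packets, and it sends the flags and flagged blocks in the clear. This adds $O(1/d+\delta_d)$ to the rate, apart from an overflow event whose probability vanishes as $n\to\infty$. The clear data are independent of the packets, so an adversary can simulate them. With $\tilde X^d=y^d(M)$ in \eqref{eq:v}, the average of $e^{v_{z^d}}$ is at most $(4/3)/(1-\delta_d)\le2$. The rest of the argument is unchanged.
\end{IEEEproof}

\section{Special Cases}

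\subsection{Lossless}

For lossless communication the two directions determine the cost of a short key in every game, up to a constant or an iterated logarithm. Let $R>H(X)$ and write $\pi(x,z)$ for $\pi(x,x,z)$. Identify actions that have the same payoff for every $x$. Call an action \emph{blind-optimal} if it attains $\Pi^*=\min_z\E\,\pi(X,z)$. Let $\Gamma(d)$ be the difference between $\Pi^*$ and the supremum of $\limsup_n\Pi_d$ over lossless sequences with $k=o(n)$.

\begin{corollary}\label{cor:lossless}
As $d\to\infty$, the following hold. The upper bounds are achieved with $k$ polynomial in $d$ and independent of $n$.
\begin{enumerate}
\item If there are at least two blind-optimal actions, then $\Gamma(d)=\Theta(1/\sqrt d)$.
\item If the blind-optimal action is unique and is not a best action for every $x$, then $\Gamma(d)=\Omega(1/d)$ and $\Gamma(d)=O(\log^*d\,/d)$.
\end{enumerate}
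In the remaining case $\Gamma(d)=0$.
\end{corollary}

\begin{IEEEproof}
In case 1 the upper bound is Theorem \ref{thm:delay}. Let $z_0,z_1$ be blind-optimal and put $\varphi(x)=\pi(x,z_0)-\pi(x,z_1)$. Let $W$ choose $z_1$ with probability $\frac12+\varphi(x)/(6\sqrt d)$, and $z_0$ otherwise. Bounding divergence by chi-square gives $\Delta(W)\le1/(2d)$. Theorem \ref{thm:converse} then gives $\Gamma(d)\ge\E\varphi(X)^2/(6\sqrt d)$.

In case 2 let $z_0$ be the blind-optimal action and put $\varphi_z(x)=\pi(x,z_0)-\pi(x,z)$. For $z\neq z_0$ this has negative mean, so some $\lambda>0$ satisfies $\E e^{2\lambda\varphi_z(X)}\le1$ for all $z$. In the lossless construction above, use
\[
v_{z^d}=\lambda\Big(\sum_{i=1}^d\varphi_{z_i}(x_i)\Big)^+,
\]
evaluated at the codeword. Under $p_0^{\otimes d}$ we have $\E e^{2v}\le2$, so the average of $e^v$ over packets is at most $\sqrt2/(1-\delta_d)\le2$. The second bound in Lemma \ref{lem:slice} gives $\Gamma(d)\le O(\log^*d)/(\lambda d)+2\delta_d$.

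For the lower bound, take $x_1,z_1$ with $\varphi_{z_1}(x_1)>0$, and fix $0<\beta<p_0(x_1)\varphi_{z_1}(x_1)$. Let $W$ choose $z_1$ with probability $\beta/(3d)$ when $x=x_1$ and with probability $\beta^2/(3d)$ when $x\ne x_1$. Otherwise it chooses $z_0$. Then $\Delta(W)\le1/(2d)$, and the payoff is $\Pi^*-\Omega(1/d)$.

In the remaining case one action is best for every $x$, so knowledge of the source is of no use to the adversary.
\end{IEEEproof}

For example, on fair bits the largest error rate that a bounded key can force is $\frac12-\Theta(1/\sqrt d)$.

\subsection{Information in the actions}

One cipher also limits the information in the adversary's actions, whatever their purpose.

\begin{corollary}
Let the source be uniform on $q=2^a$ symbols, let $d=1$ and let $R>a$. There is a key length $k$ such that, for all sufficiently large $n$, some $(k,R,n)$ scheme decodes without error and satisfies
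\[
\frac1n\sum_{t=1}^nI(X_t;Z^t|X^{t-1})=O(1+\log^*q)
\]
against every adversary with any finite action alphabet.
\end{corollary}

\begin{IEEEproof}
The adversary can compute $v_t(x)=\max\{0,\lfloor\ln(q\,\Prob(X_t=x|Z^t,X^{t-1}))\rfloor\}$ before she learns $X_t$. This function takes integer values in $[0,\ln q]$, and the average of $e^{v_t}$ is at most two. The $t$-th mutual information, in nats, is at most $1+\E v_t(X_t)$. Apply Lemma \ref{lem:slice} to the finite family of all such functions.
\end{IEEEproof}

\section{Other Adversaries}

The results depend on the adversary having to act many times. Suppose that she makes no measurement before time $i$. For a lossless scheme with $k=o(n)$, the argument leading to \eqref{eq:chain} shows that she can guess $X_i$ with vanishing error, for all but $o(n)$ choices of $i$. So she can predict almost any one symbol, although she cannot make these predictions in succession. The guarantees concern the average payoff, and they do not amount to composable secrecy.

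The same calculation explains the classical case. A classical message can be read without disturbance, so she can make all of these predictions together. A key of zero rate then leaves her with a vanishing error rate at every fixed delay, in agreement with \cite{cuff,sc}.

Our proofs do not cover an adversary who holds several copies of the message or who tampers with the copy sent to Node B.

\section{Summary}

With quantum messages, a key of bounded length protects an arbitrarily long memoryless source against an unbounded adversary who sees its past, provided that the delay is long or the source is uniform on a large alphabet. The loss relative to perfect secrecy is $O(1/\sqrt d)$ at delay $d$, given any slack in the communication rate. At a delay of one, the adversary guesses a fraction $(1+o(1))/\ln q$ of the symbols of a uniform source on $q=2^a$ letters. In these regimes the classical key rate is replaced by key that her own measurements generate.

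Our ciphers use random permutations, and we have not tried to make the polynomial key lengths small. Efficient constructions, the constant in the $1/\sqrt d$ law and the necessity of the $\log^*$ factors remain open.

\begin{thebibliography}{99}

\bibitem{cuff} P. Cuff, ``Using a secret key to foil an eavesdropper,'' in \emph{Proc. Allerton Conf.}, 2010. arXiv:1103.3746.

\bibitem{sc} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

\bibitem{shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.

\bibitem{dhlst} D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin and B. M. Terhal, ``Locking classical correlations in quantum states,'' \emph{Phys. Rev. Lett.}, vol. 92, 2004.

\bibitem{fhs} O. Fawzi, P. Hayden and P. Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' \emph{J. ACM}, vol. 60, 2013.

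\bibitem{krbm} R. K\"onig, R. Renner, A. Bariska and U. Maurer, ``Small accessible quantum information does not imply security,'' \emph{Phys. Rev. Lett.}, vol. 98, 2007.

\bibitem{dfhl} F. Dupuis, J. Florjanczyk, P. Hayden and D. Leung, ``Locking classical information,'' arXiv:1011.1612.

\bibitem{lwl} C. Lupo, M. M. Wilde and S. Lloyd, ``Robust quantum data locking from phase modulation,'' \emph{Phys. Rev. A}, vol. 90, 2014.

\bibitem{dps04} I. Damg{\aa}rd, T. Pedersen and L. Salvail, ``On the key-uncertainty of quantum ciphers and the computational security of one-way quantum transmission,'' in \emph{Proc. EUROCRYPT}, 2004.

\bibitem{nair} R. Nair, H. P. Yuen, E. Corndorf, T. Eguchi and P. Kumar, ``Quantum-noise randomized ciphers,'' \emph{Phys. Rev. A}, vol. 74, 2006.

\bibitem{dps05} I. Damg{\aa}rd, T. B. Pedersen and L. Salvail, ``A quantum cipher with near optimal key-recycling,'' in \emph{Proc. CRYPTO}, 2005.

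\bibitem{bi} A. Broadbent and R. Islam, ``Quantum encryption with certified deletion,'' in \emph{Proc. TCC}, 2020.

\bibitem{sp} P. W. Shor and J. Preskill, ``Simple proof of security of the BB84 quantum key distribution protocol,'' \emph{Phys. Rev. Lett.}, vol. 85, 2000.

\bibitem{bf} N. J. Bouman and S. Fehr, ``Sampling in a quantum population, and applications,'' in \emph{Proc. CRYPTO}, 2010.

\bibitem{kt} A. V. Kuznetsov and B. S. Tsybakov, ``Coding in a memory with defective cells,'' \emph{Probl. Peredachi Inf.}, vol. 10, 1974.

\bibitem{lindblad} G. Lindblad, ``An entropy inequality for quantum measurements,'' \emph{Commun. Math. Phys.}, vol. 28, 1972.

\bibitem{krs} R. K\"onig, R. Renner and C. Schaffner, ``The operational meaning of min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{tcr} M. Tomamichel, R. Colbeck and R. Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

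\bibitem{synthesis} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\end{thebibliography}

\end{document}
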